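# Which points are spatial medians? Counting the coordinate systems that produce a given centre

Claude

*Autonomous unpublished manuscript*

**Summary**

A spatial median depends on the positive-definite matrix used to measure distances. We ask which points arise as this matrix varies, and how often. For a planar sample of odd size, a point lying on no segment between data points is the spatial median for exactly $(N-1)/2$ matrices, counted up to scale and with multiplicity, where $N$ is the number of median lines through the point. Versions for even samples, and for positive continuous densities with a mild tail bound, hold at almost every point. For such densities, the Tukey median and the medians given by arbitrary norms are therefore limits of spatial medians. For odd samples from such a density that is also directionally symmetric, the count has a distribution-free law at the centre and a geometric limit law at every other point. In higher dimensions we give a topological sufficient condition for a point to be a spatial median of an odd sample in general position with respect to that point. In every dimension above two we construct a smooth density whose Tukey medians are not limits of spatial medians.

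*Key words:* halving line; modified spatial median; Morse inequalities; Tukey median; winding number.

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$ with distribution $P$, possibly the empirical distribution of a sample. For a symmetric positive-definite matrix $W$ put $|||x|||_W:=(x^\top Wx)^{1/2}$. A *modified spatial median*, or *$W$-median*, is a point $\theta$ minimizing $\mathrm E(|||X-\theta|||_W-|||X|||_W)$. It is the classical spatial median computed in the coordinates $W^{1/2}x$ and mapped back.

Different matrices usually give different points. Suppose that an analyst reports a centre of some bivariate data and says only that it is the spatial median after a linear standardization. Which reports could be true? Can the standardization be recovered from the report? Could a suitable standardization even produce a competing estimator, such as the median of Tukey (1975)? These are questions about the fibres of the map from matrices to medians and about its range,
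$$\Theta:=\{\theta;\ \theta\text{ is a }W\text{-median for some }W\}.$$

Standardizing before taking the spatial median was suggested by Rao (1988). Particular choices of the matrix were developed by Chakraborty, Chaudhuri & Oja (1998) and Hettmansperger & Randles (2002); see also Möttönen, Nordhausen & Oja (2010). Rublík & Somorčík (2011) leave the choice free. They observe that under directional symmetry every population $W$-median is the centre of symmetry, and they prove that a suitably convergent estimate of $W$ is then asymptotically as good as $W$. These papers study one matrix or one convergent sequence of matrices. In location theory the norm is allowed to vary, and the results closest to ours concern the convex hull of the data. It contains a median for every planar norm (Wendell & Hurter 1973), while in higher dimensions this property characterizes Euclidean norms (see Moran, Shlimovich & Yehudayoff 2025). We know of no earlier description of $\Theta$ or of the fibres.

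Our method has classical relatives. Topological degree is a standard tool for centring a measure by a Möbius transformation; see the account of the Hersch–Szegő lemma in Laugesen (2020). Winding numbers of envelopes of lines are related to numbers of lines through a point in Martinez-Maure (2000). The additional fact used here is that in the plane all solutions $W$ of the estimating equation have indices of the same sign. A winding number therefore counts them exactly.

The count is stated in Section 2 and applied to other medians and to random samples in Section 3. Section 4 treats higher dimensions and Section 5 gives an example. All proofs are in the Appendix.

## 2. The number of matrices giving a prescribed median

Fix $\theta$ and put $Y:=X-\theta$, $Y_i:=X_i-\theta$ and $U(x):=x/\|x\|$. If $\Pr(X=\theta)=0$, then by convexity $\theta$ is a $W$-median if and only if
$$F(W):=\mathrm E\left(\frac{Y}{|||Y|||_W}\right)=0. \tag{1}$$
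We identify solutions that differ by a positive factor. The distribution is *directionally symmetric* about $\theta$ if $U(Y)$ and $-U(Y)$ have the same law. In that case every $W$ is a solution.

Now let $d=2$, suppose that $P$ is not directionally symmetric about $\theta$, and regard unit vectors as complex numbers. Define the *multiplicity*
$$\kappa(W):=\min\{j\ge0;\ \mathrm E\big(U(W^{1/2}Y)^{2j+1}\big)\ne0\}.$$
It is finite, because a law on the circle whose odd Fourier coefficients all vanish is symmetric. It is positive exactly when (1) holds. Put
$$Z(\theta):=\sum_W\kappa(W),$$
so that $\theta\in\Theta$ if and only if $Z(\theta)\ge1$.

A line is a *median line* if each of its two open half-planes has probability at most $1/2$. The lines through $\theta$ form a circle. Let $N(\theta)$ be the number of connected components of the set of median lines in this circle. In Theorem 1(I) and Theorem 2 it is simply the number of median lines through $\theta$.

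**Theorem 1.** *Let $P$ be the empirical distribution of $X_1,\dots,X_n\in\mathbb R^2$.*

(I) *If $n$ is odd and $\theta$ lies on none of the segments $[X_i,X_j]$, $i\le j$, then*
$$Z(\theta)=\frac{N(\theta)-1}{2}. \tag{2}$$

(II) *Let $n$ be even. Denote by $R(\theta)$ the number of pairs $\pm u$ of unit vectors such that all $u^\top Y_i\neq0$ and $\sum_iY_i/|u^\top Y_i|=0$. Then $2Z(\theta)+R(\theta)=N(\theta)-1$ for Lebesgue almost every $\theta$.*

Thus in (I) the point is a modified spatial median precisely when it lies on at least three median lines, and with exactly three the matrix is unique. Part (II) says that (2) persists for even $n$ if each singular solution $W=uu^\top$ of (1) counts one half. Two data points on opposite rays from $\theta$ cancel in (1), so after deleting such pairs (I) applies to every $\theta$ other than a data point. Data points are treated in Theorem 3.

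For populations we use the following condition, which covers the bivariate normal and elliptical Cauchy distributions.

**Assumption 1.** The dimension is $d=2$, and $X$ has a positive continuous density satisfying $f(x)\le C(1+\|x\|)^{-2-\alpha}$ for some $C,\alpha>0$.

Call $\theta$ *regular* if it is not the centroid, with respect to the weight $f$, of any median line.

**Theorem 2.** *Under Assumption 1, almost every point is regular, and at every regular point $N(\theta)$ is finite and (2) holds.*

The Sturm–Hurwitz theorem on sign changes of periodic functions would give $N(\theta)\ge2\kappa(W)+1$ for each single $W$. Formula (2) shows that the contributions of different matrices add up, and that they account for all median lines but one.

## 3. Other medians and random samples

A median with respect to an arbitrary norm is defined in the same way as a $W$-median. A Tukey median maximizes the depth, which is the least probability of a closed half-space containing the point. A planar Oja median (Oja 1983) minimizes $\mathrm E|\det(X-\theta,X'-\theta)|$, where $X'$ is an independent copy of $X$. Let $\mathcal C$ be the set of points lying on at least two median lines, and let $\overline\Theta$ be the closure of $\Theta$.

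**Theorem 3.** *Suppose that $P$ satisfies Assumption 1 or is the empirical distribution of a planar sample of odd size.*

(I) *The set of all medians with respect to all norms is $\mathcal C$, and $\Theta\subseteq\mathcal C\subseteq\overline\Theta$.*

(II) *Under Assumption 1, $\mathcal C$ contains every Tukey median and, if $\mathrm E\|X\|<\infty$, every Oja median. Every regular point of $\mathcal C$ belongs to $\Theta$.*

(III) *In the sample case, $\mathcal C$ contains a Tukey median. If $n\ge3$ and no three data points are collinear, then $\Theta$ contains every data point, and every median with respect to any norm that is differentiable away from the origin.*

For instance, each $\ell_p$-median of such a sample, $1<p<\infty$, is exactly its Euclidean median in some coordinate system.

Under Assumption 1 and directional symmetry, the population set $\Theta$ is a single point. The next theorem shows that its sample version $\Theta_n$ does not shrink to that point. We write $Z_n$ for the count based on a random sample of size $n$.

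**Theorem 4.** *Let $d=2$, let $X$ have a density and be directionally symmetric about $\mu$, and let $n$ be odd.*

(I) *For $j=0,\dots,(n-1)/2$,*
$$\Pr(Z_n(\mu)=j)=2^{1-n}\binom{n}{(n-1)/2-j}.$$

(II) *Suppose also that Assumption 1 holds. For $\theta\neq\mu$ put $e:=U(\mu-\theta)$ and*
$$r(\theta):=\frac{\int_0^\infty tf(\theta-te)\,\mathrm dt}{\int_0^\infty tf(\theta+te)\,\mathrm dt}.$$
*Then $0<r(\theta)<1$, and $\Pr(Z_n(\theta)\ge j)\to r(\theta)^j$ for every $j\ge0$ as $n\to\infty$ through odd values. In particular, $\Pr(\theta\in\Theta_n)\to r(\theta)$.*

By (I), the probability that no coordinate system makes the sample spatial median exactly equal to $\mu$ is asymptotic to $(8/(\pi n))^{1/2}$. For the standard normal distribution, $r(\theta)$ is about $0.28$ at $\|\theta\|=1/2$ and $0.08$ at $\|\theta\|=1$. For the standard spherical Cauchy distribution, $r(\theta)=((1+\|\theta\|^2)^{1/2}-\|\theta\|)^2$.

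## 4. Higher dimensions

For $d\ge3$, equation (1) has more unknowns than components. The two numbers agree again if we restrict attention to the matrices $I_d+ww^\top$, $w\in\mathbb R^d$. In the plane these represent all matrices up to scale. For a sample,
$$nF(I_d+ww^\top)=\nabla\Psi(w),\qquad\Psi(w):=\sum_{i=1}^n\operatorname{arsinh}\big(w^\top U(Y_i)\big). \tag{3}$$
Let $\Omega$ be the set of unit vectors $u$ such that $u^\top Y_i>0$ for more than $n/2$ indices.

**Theorem 5.** *Let $n\ge d\ge2$, let $n$ be odd, and suppose that any $d$ of the vectors $Y_i$ are linearly independent.*

(I) *If $\Omega$ is not contractible, then $\theta$ is a $W$-median for some $W=I_d+ww^\top$.*

(II) *If all critical points of $\Psi$ are non-degenerate, then the number of such matrices is at least half the sum of the reduced Betti numbers of $\Omega$.*

For $d=2$ the set $\Omega$ consists of $N(\theta)$ arcs, and the bound in (II) is the right-hand side of (2).

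Theorem 3 does not extend to higher dimensions. For norms this is easy to see: $\Theta$ lies in the convex hull of the data, whereas the $\ell_1$-median of the three coordinate vectors of $\mathbb R^3$ is the origin. The Tukey median never leaves the convex hull, so it requires a different argument.

**Theorem 6.** *For every $d\ge3$ there is a smooth density on $\mathbb R^d$, lying between one half of and twice the standard normal density, for which no Tukey median belongs to $\overline\Theta$.*

## 5. An example

Take the five points $(1,0)^\top$, $(-1,\pm1)^\top$ and $(1,\pm t)^\top$, with $t>1$. Each line joining the origin to one of them has two data points on either side. Hence $N(0)=5$ and $Z(0)=2$.

A change of measurement units corresponds to $W=\operatorname{diag}(1,w)$, for which (1) becomes
$$1-2(1+w)^{-1/2}+2(1+t^2w)^{-1/2}=0.$$
For $t=7$ the left-hand side is negative at $w=1$ and tends to $1$ as $w\to0$ or $w\to\infty$. So two choices of units put the spatial median at the origin, and by Theorem 1 no other matrix does. For $t=2$ the left-hand side exceeds $1-(1+w)^{-1/2}>0$, so no choice of units works. Theorem 1 then guarantees exactly two non-diagonal solutions, which are mirror images of each other.

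## 6. Discussion

The freedom in the choice of $W$ is large in the plane. Under the conditions of Theorem 3, allowing arbitrary norms adds only limit points to what the ellipsoidal norms already give. By Theorem 4(II), a choice of $W$ made after seeing the data can move the estimate to any prescribed point with a probability that does not vanish. Some restriction on a data-dependent matrix, such as the convergence required by Rublík & Somorčík (2011), is therefore needed even for consistency.

For $d\ge3$ we have obtained a sufficient condition for membership in $\Theta$, but no characterization. We also leave open whether the Oja median always belongs to $\overline\Theta$ in these dimensions.

## Appendix: Proofs

For a unit vector $u$ put $h(u)=h_\theta(u):=\mathrm E\operatorname{sgn}(u^\top Y)$. In the plane let $u(\varphi):=(\cos\varphi,\sin\varphi)^\top$ and $v(\varphi):=u'(\varphi)$, and write $h(\varphi)$ for $h(u(\varphi))$.

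### Proof of Theorem 1

Up to scale, the positive-definite $2\times2$ matrices are
$$W(z):=\begin{pmatrix}1+z_1&z_2\\z_2&1-z_1\end{pmatrix},\qquad z=z_1+\mathrm iz_2,\quad|z|<1.$$
In Lemmas 1 and 2 we assume that $\Pr(X=\theta)=0$ and that $P$ is not directionally symmetric about $\theta$.

**Lemma 1.** *Every zero of the map $z\mapsto F(W(z))$ is isolated and has index $-\kappa(W(z))$.*

*Proof.* Suppose first that the zero is $z=0$. Write $U=U(Y)$, $c_j=\mathrm E(U^j)$ and $\kappa=\kappa(I_2)$. Since $|||Y|||_{W(z)}^2=\|Y\|^2(1+\operatorname{Re}(\bar zU^2))$, the binomial series gives
$$F(W(z))=\sum_{m\ge0}\binom{-1/2}{m}2^{-m}\sum_{l=0}^m\binom ml\bar z^{\,m-l}z^l\,c_{2m+1-4l}.$$
Here $c_j=0$ for odd $j$ with $|j|\le2\kappa-1$. Among the terms with $m\le\kappa$, only the one with $m=\kappa$, $l=0$ survives. Thus
$$F(W(z))=\binom{-1/2}{\kappa}2^{-\kappa}c_{2\kappa+1}\,\bar z^{\,\kappa}+O(|z|^{\kappa+1}),$$
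which proves the assertion at $z=0$.

For a general solution $W_0$ put $A=W_0^{1/2}$, and let $\tilde F$ be the function (1) for the vector $AY$. Then $F(AVA)=A^{-1}\tilde F(V)$. The map $V\mapsto AVA$ induces a diffeomorphism of the disc. It preserves orientation, since the matrices $A^t$, $0\le t\le1$, join it to the identity. Multiplication by $A^{-1}$ or by a positive function does not change an index. The first case, applied to $AY$, completes the proof. □

With $u=u(\varphi)$ and $v=v(\varphi)$, define
$$\gamma_\varepsilon(\varphi)=a_\varepsilon(\varphi)+\mathrm ib_\varepsilon(\varphi):=\mathrm E\left(\frac{u^\top Y+\mathrm i\,v^\top Y}{((u^\top Y)^2+\varepsilon^2(v^\top Y)^2)^{1/2}}\right).$$
Note that $\gamma_\varepsilon(\varphi+\pi)=-\gamma_\varepsilon(\varphi)$.

**Lemma 2.** *Suppose that for all small $\varepsilon>0$ the curve $\gamma_\varepsilon$ avoids $0$ and its argument changes by $\pi\Delta$ over an interval of length $\pi$. Then $2Z(\theta)+1=-\Delta$.*

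*Proof.* If $z=|z|e^{2\mathrm i\varphi}$ and $\varepsilon^2=(1-|z|)/(1+|z|)$, then $F(W(z))$ is a positive multiple of $e^{\mathrm i\varphi}\gamma_\varepsilon(\varphi)$. Hence there are no zeros near the boundary of the disc, and the winding number along a circle near the boundary is $(1+\Delta)/2$. It equals the sum of the indices, which is $-Z(\theta)$ by Lemma 1. □

*Main part of the proof of Theorem 1.* Let $n$ have either parity, and let $\theta$ lie on no segment $[X_i,X_j]$. Then each line through $\theta$ carries data on at most one of its rays, and the lemmas apply.

Let $\dots<\varphi_1<\varphi_2<\dots$ be the angles at which $u(\varphi)$ is orthogonal to some $Y_i$, with $\varphi_{j+m}=\varphi_j+\pi$. The vectors $Y_i$ orthogonal to $u(\varphi_j)$ are positive multiples of $\sigma_jv(\varphi_j)$ for a common sign $\sigma_j$, and $h$ has a jump of sign $\sigma_j$ at $\varphi_j$. Let $s_j\in\{-1,0,1\}$ be the sign of $h$ on $(\varphi_j,\varphi_{j+1})$.

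The angles in this interval correspond to median lines if and only if $s_j=0$. The angle $\varphi_j$ does so if and only if $s_j\ne s_{j-1}$. Two consecutive $s_j$ cannot both vanish, and therefore
$$\sum_{j=1}^m\sigma_j(s_j-s_{j-1})=\sum_{j=1}^m|s_j-s_{j-1}|=2N(\theta). \tag{4}$$

Each $Y_i$ orthogonal to $u(\varphi_j)$ contributes
$$\sigma_j\cos t\,(\sin^2t+\varepsilon^2\cos^2t)^{-1/2}$$
to $nb_\varepsilon(\varphi_j+t)$. The other contributions are bounded for small $t$, uniformly in $\varepsilon$. So there is a small $\delta>0$ such that $\sigma_jb_\varepsilon\ge1$ on $[\varphi_j-\delta,\varphi_j+\delta]$ for all $j$ and all $\varepsilon<\delta$.

We count, with signs, the crossings of the real axis by $\gamma_\varepsilon$ on the remaining intervals $J_j:=[\varphi_j+\delta,\varphi_{j+1}-\delta]$. By this count we mean the increment of $\lfloor\arg\gamma_\varepsilon/\pi\rfloor$ for a continuous branch of the argument. The sum over $j=1,\dots,m$ is $\Delta$.

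If $s_j\neq0$, then $a_\varepsilon\to h$ uniformly on $J_j$. The curve stays in the half-plane $s_j\operatorname{Re}\gamma>0$, and the count is $s_j(\sigma_{j+1}-\sigma_j)/2$. Since $s_m\sigma_{m+1}=s_0\sigma_1$, summation by parts and (4) show that these counts total $-N(\theta)$. For odd $n$ no $s_j$ vanishes, and Lemma 2 gives (I).

If $s_j=0$, put $S=\operatorname{sgn}(u^\top Y)$, $T=v^\top Y/u^\top Y$ and $\rho(\varphi)=\mathrm E(ST)$ on $(\varphi_j,\varphi_{j+1})$. Since $\mathrm E(S)=0$, we have $\mathrm E(Y/|u^\top Y|)=\rho v$. The zeros of $\rho$ on these intervals are therefore exactly the solutions counted by $R(\theta)$, and by the choice of $\delta$ they are interior to the intervals $J_j$. From $T'=-(1+T^2)$ we get $\rho'=-\mathrm E(ST^2)$. As $a_\varepsilon=\mathrm E(S(1+\varepsilon^2T^2)^{-1/2})$,
$$2\varepsilon^{-2}a_\varepsilon+\mathrm ib_\varepsilon\to\rho'+\mathrm i\rho\quad\text{uniformly on }J_j.$$
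If all zeros of $\rho$ are simple, the limit curve avoids $0$ and crosses the real axis anticlockwise at each of them. Rescaling the real part does not affect the count. Hence $\Delta=-N(\theta)+R(\theta)$, and Lemma 2 gives the formula in (II).

Finally, consider $\rho$ on the open set of pairs $(\theta,\varphi)$ where $h=0$ and all $u^\top Y_i\ne0$. Its derivative with respect to $\theta$ in the direction $v$ is $-\mathrm E(1/|u^\top Y|)\ne0$, so $\{\rho=0\}$ is a smooth surface. A multiple zero in $\varphi$ is a critical point of the projection of this surface to the $\theta$-plane. By Sard's theorem, almost no $\theta$ has a multiple zero. □

### Proof of Theorem 2

The polar angle of $Y$ has the continuous density $q(\varphi)=\int_0^\infty tf(\theta+tu(\varphi))\,\mathrm dt$. By Assumption 1, $h$ is continuously differentiable in $(\theta,\varphi)$, with
$$h'(\varphi)=2\int_{\mathbb R}tf(\theta+tv)\,\mathrm dt,\qquad\nabla_\theta h=-2u\int_{\mathbb R}f(\theta+tv)\,\mathrm dt\neq0. \tag{5}$$
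Median lines correspond to zeros of $h$, and $\theta$ is regular exactly when all these zeros are simple. The non-regular points are the critical values of the projection of the $C^1$ surface $\{h=0\}$ to the $\theta$-plane, so they form a null set.

Let $\theta$ be regular. Then $N(\theta)$ is finite and $P$ is not directionally symmetric about $\theta$. Since $q$ is bounded, $a_\varepsilon\to h$ uniformly. Moreover,
$$2b_\varepsilon(\varphi)=\int_{-\pi/2}^{\pi/2}K_\varepsilon(t)h'(\varphi+t)\,\mathrm dt,\qquad K_\varepsilon(t):=\frac{\cos t}{(\sin^2t+\varepsilon^2\cos^2t)^{1/2}}.$$
The kernels are non-negative and uniformly bounded outside each neighbourhood of $0$, and their integrals $L_\varepsilon$ tend to infinity. Hence $a_\varepsilon+2\mathrm ib_\varepsilon/L_\varepsilon\to h+\mathrm ih'$ uniformly. The limit curve avoids $0$ and crosses the imaginary axis clockwise at every zero of $h$. Thus $\Delta=-N(\theta)$, and Lemma 2 applies. □

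### Proof of Theorem 3

In both cases $u^\top Y$ has a unique median $g_\theta(u)$, which is continuous and odd in $u$. Its zeros are the normals of the median lines through $\theta$. If $\theta\notin\mathcal C$, there is exactly one antipodal pair of zeros, so there is a unit vector $e$ such that
$$g_\theta(u)>0,\ \text{ and hence }\Pr(u^\top Y>0)>1/2,\quad\text{whenever }u^\top e>0. \tag{6}$$
We also use the fact that every planar norm has the form $\int|u^\top x|\,\mathrm d\nu(u)$ for a finite measure $\nu$ on the unit circle (see Bolker 1969).

(I) Under (6), the function $s\mapsto\mathrm E(|u^\top(Y-se)|-|u^\top Y|)$ has a negative right derivative at $0$ if $u^\top e\ne0$, and it vanishes otherwise. Integration with respect to $\nu$ shows that $\theta$ is not a median for any norm. Conversely, a point on two median lines with normals $u_1,u_2$ is a median for the norm $|u_1^\top x|+|u_2^\top x|$. This proves the first assertion and $\Theta\subseteq\mathcal C$.

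Let $\theta\in\mathcal C$, with $u_1,u_2$ as above. If $g_\theta\equiv0$, then $\theta$ is a median for every norm. Otherwise choose $u_3$ with $g_\theta(u_3)>0$, and change the signs of $u_1,u_2$ so that the three vectors lie in no closed half-circle. The open set of points $\theta'$ with $g_{\theta'}(u_j)>0$ for $j=1,2,3$ has $\theta$ in its closure. No point of this set satisfies (6), so the set is contained in $\mathcal C$. By (2), almost all of its points belong to $\Theta$. Hence $\theta\in\overline\Theta$.

(II) The last assertion follows from (2). Suppose that (6) holds. The depth of $\theta$ is $(1-\max h_\theta)/2$. The maximizers of $h_\theta$ have a compact neighbourhood inside $\{u^\top e>0\}$, and on it $h_{\theta+se}<h_\theta$ for $s>0$. Outside this neighbourhood $h_{\theta+se}$ stays below $\max h_\theta$ for small $s$. Thus $\theta$ is not a Tukey median.

Let $Y^\perp$ be the vector with $\det(Y,x)=x^\top Y^\perp$ for all $x$. By symmetry in $X$ and $X'$, the derivative of the Oja criterion in the direction $e$ is $-2\mathrm E\big(e^\top Y^\perp\,h(U(Y^\perp))\big)$. This is negative by (6), so $\theta$ is not an Oja median.

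(III) Let $\theta$ be a Tukey median satisfying (6). The positively homogeneous extension of $g_\theta$ is piecewise linear and vanishes on the line orthogonal to $e$. The ratio $g_\theta(u)/u^\top e$ is therefore constant near each end of the half-circle $\{u^\top e>0\}$, and it attains a minimum $s>0$. The point $\theta^*=\theta+se$ lies on two median lines. For every $u$, the number $u^\top\theta^*$ lies between $u^\top\theta$ and the median of $u^\top X$. Hence $\theta^*$ is at least as deep as $\theta$.

Now let no three data points be collinear, and take $\theta=X_1$. Between its jumps, the function $\sum_{i>1}\operatorname{sgn}(u(\varphi)^\top Y_i)$ takes even values. Its jumps have size $2$, and it changes sign over a half-turn. So it vanishes on an open arc. For $u,v$ corresponding to this arc and $A=uu^\top+\varepsilon vv^\top$, we have $\sum_{i>1}U(AY_i)\to0$ as $\varepsilon\to0$. Once this sum has norm at most $1$, the subgradient condition shows that $X_1$ is an $A^2$-median.

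For a differentiable norm, $\nu$ has no atoms, since an atom would create a kink. Let $\theta\notin\Theta$, so that $\theta$ is not a data point. Deleting opposite pairs changes $F$ and $h$ only by a positive factor, and by (2) the reduced sample has $N(\theta)=1$. Hence there is an $e$ with $h(u)u^\top e>0$ for all but finitely many $u$. The derivative of the criterion in the direction $e$ is $-\int h(u)u^\top e\,\mathrm d\nu(u)<0$, so $\theta$ is not a median for this norm. □

### Proof of Theorem 4

(I) We use the random walk underlying the bivariate sign test of Hodges (1955). Take $\theta=\mu$ and let $h_n$ be the sample version of $h$. Almost surely the data lie on $n$ distinct lines through $\mu$. Given these lines, the signs $\sigma_1,\dots,\sigma_n$ of the jumps are independent and uniform. The successive values of $nh_n$ are
$$H_j=\sum_{i\le j}\sigma_i-\sum_{i>j}\sigma_i,\qquad j=0,\dots,n,$$
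and $N(\mu)$ is their number of sign changes.

For odd $l$, let $A_l$ be the number of sign sequences with $l$ changes, and let $B_l$ be the number of those with a change at the first step. The bijection $(\sigma_1,\dots,\sigma_n)\mapsto(\sigma_2,\dots,\sigma_n,-\sigma_1)$ shifts the positions of the changes cyclically. Hence $lA_l=nB_l$.

A sequence counted by $B_l$ is encoded by the sign of $H_0$ and the path $(|H_j|-1)/2$. This is a non-negative path from $0$ to $0$ with $l$ flat steps, all at level $0$ and including the first step, and with all other steps $\pm1$. Since $l$ is odd, every such path occurs with either sign. Move the first step to the end and replace the flat steps by downward steps. This gives a bijection with the simple walks that first reach $-l$ at time $n$, of which there are $(l/n)\binom n{(n-l)/2}$ (Feller 1968, chapter III). Thus $A_l=2\binom n{(n-l)/2}$, and (2) gives (I).

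(II) The median lines of $P$ are the lines through $\mu$. Since $h_\mu\equiv0$, (5) shows that $\mu$ is the centroid of each of them. The denominator of $r(\theta)$ therefore exceeds its numerator by $\|\mu-\theta\|\int_{\mathbb R} f(\theta+te)\,\mathrm dt$, and $0<r(\theta)<1$.

Choose $\varphi_0$ with $v(\varphi_0)=e$. Modulo $\pi$ it is the only zero of $h=h_\theta$, and $h'(\varphi_0)>0$. Put $I=[\varphi_0-n^{-1/4},\varphi_0+n^{-1/4}]$. Since $\sup|h_n-h|=O_P(n^{-1/2})$, the values of $nh_n$ at the left and right ends of $I$ tend in probability to $-\infty$ and $+\infty$. With probability tending to one, all sign changes of $h_n$ modulo $\pi$ lie in $I$. By (2), $Z_n(\theta)$ is then the number of downward sign changes in $I$.

Condition on which observations have their jump in $I$ and on the positions of these jumps. Their number is $m=O_P(n^{3/4})$. The signs $\sigma_1,\dots,\sigma_m$ of the ordered jumps are conditionally independent. By continuity of $q$, the probabilities $\Pr(\sigma_j=1)$ tend uniformly to $p:=1/(1+r(\theta))>1/2$. With $S_j=\sigma_1+\dots+\sigma_j$, the successive values of $nh_n$ on $I$ are
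$$T-S_m+2S_j,\qquad j=0,\dots,m.$$
Here $T$ is independent of the $\sigma_j$ and is a sum of $n-m$ independent, identically distributed signs whose mean tends to zero.

Let $c$ be an integer of the same parity as $m$ nearest to the conditional mean of $S_m$. By unimodality of the binomial distribution, a shift by $2l$ changes the law of $T$ by $O(|l|n^{-1/2})$ in total variation. Replacing the starting point $T-S_m$ by $T-c$ therefore changes the joint conditional law of the starting point and the steps by $O(((m+1)/n)^{1/2})$. We may thus assume that the starting point is conditionally independent of the steps.

Extend the walk indefinitely by independent steps $\pm2$ with upward probability $p$. With probability tending to one this adds no sign change, because the value at time $m$ tends to infinity. From any negative value the extended walk reaches $1$ almost surely. From $1$ it reaches $-1$ with probability $(1-p)/p+o(1)=r(\theta)+o(1)$, uniformly in the starting time, as one sees by coupling with homogeneous walks. The strong Markov property completes the proof. □

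### Proof of Theorem 5

Write $U_i=U(Y_i)$. We first show that $\|w\|\,\|\nabla\Psi(w)\|$ is bounded away from zero for large $\|w\|$. For a unit vector $u$,
$$t\nabla\Psi(tu)=\sum_i\frac{U_i}{(t^{-2}+(u^\top U_i)^2)^{1/2}}.$$
Let $t\to\infty$ and $u\to u_0$. If some $U_i$ are orthogonal to $u_0$, they are linearly independent and exactly their coefficients diverge, so the norm of the sum tends to infinity. Otherwise the component of the sum along $u$ tends to the odd integer $nh(u_0)$. This proves the claim.

Consequently the critical set of $\Psi$ is compact, and $\Psi$ satisfies the Palais–Smale condition in the complete metric $(1+\|w\|^2)^{-1}\|\mathrm dw\|^2$, a device that goes back to Cerami (1978). Let $c>0$ exceed the absolute values of all critical values, and put $M=\{\Psi\ge c\}$. We use two standard consequences of this condition (Palais 1963). If there is no critical point, then $M$ is a deformation retract of $\mathbb R^d$. If all critical points are non-degenerate, then their number is at least the total rank of $H_*(\mathbb R^d,M)$, which is the sum of the reduced Betti numbers of $M$.

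In (3), only $w$ and $-w$ give the same matrix. Both assertions will therefore follow if, for large $c$, the identity map of $\Omega$ factors through $M$ up to homotopy.

Let $g(u)$ be the median of the numbers $u^\top U_i$, so that $\Omega=\{g>0\}$. At each $u$, linear independence gives a tangent vector $\xi$ with $\xi^\top U_i>1$ for all $U_i$ orthogonal to $u$. A partition of unity and compactness give a smooth vector field $\xi$ on the sphere and a $\delta>0$ such that $\xi(u)^\top U_i\ge1$ whenever $|u^\top U_i|\le2\delta$. Along its flow, $g$ increases at rate at least one while $|g|<2\delta$. So the forward flow preserves $\Omega$, and its map $\Pi$ at time $2\delta$ sends $\{g>-\delta\}$ into $\{g\ge\delta\}$.

If $g(u)\ge\delta$, then
$$\Psi(tu)\ge\tfrac{n+1}2\operatorname{arsinh}(\delta t)-\tfrac{n-1}2\operatorname{arsinh}t\to\infty\quad\text{as }t\to\infty.$$
Since $\Psi$ is odd, it is bounded above on the cone over $\{g\le-\delta\}$. Hence for large $c$ the map $w\mapsto\Pi(U(w))$ sends $M$ to $\Omega$. For large $t$ the map $u\mapsto t\Pi(u)$ sends $\Omega$ to $M$. Their composition is $\Pi^2$, which is homotopic to the identity within $\Omega$. □

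### Proof of Theorem 6

We perturb the normal density by functions that strongly affect a few half-spaces but have a small effect on most $W$-medians.

Let $G$ be a standard normal vector with density $f_0$. Scale $W$ so that its eigenvalues are $1=w_1\ge\dots\ge w_d>0$. For a function $k$ and a unit vector $u$ define
$$M(W):=\mathrm E\left(\frac{GG^\top}{|||G|||_W}\right),\qquad\tau_k(W):=M(W)^{-1}\mathrm E\left(\frac{k(G)G}{|||G|||_W}\right),$$
$$H_k(u):=(\pi/2)^{1/2}\,\mathrm E\big(k(G)\operatorname{sgn}(u^\top G)\big).$$
In the next two lemmas, coordinates refer to an eigenbasis of $W$. Then $M(W)$ is diagonal, and $M_{ii}\ge\mathrm E(G_1^2/\|G\|)>0$.

**Lemma 3.** (I) *There is a constant $C$, depending only on $d$, such that $\|\tau_k(W)\|\le C\sup_xe^{-\|x\|}|k(x)|$ for all $k$ and $W$.*

(II) *Let $k$ be odd, bounded and Lipschitz, and let $P$ have density $f_0(1+\eta k)$. Fix $K$ and let $\eta\downarrow0$. Uniformly in $\|\theta\|\le K\eta$, in $u$ and in $W$,*
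$$(\pi/2)^{1/2}h_\theta(u)=\eta H_k(u)-u^\top\theta+O(\eta^2),$$
*and $\theta=\eta\tau_k(W)+O(\eta^2)$ whenever such a $\theta$ is a $W$-median.*

*Proof.* (I) Put $Q=|G_i|/|||G|||_W$. It is independent of $\|G\|$, so $\mathrm E(e^{\|G\|}Q)=\mathrm E(e^{\|G\|})\mathrm E(Q)$. Given the other coordinates, $Q$ increases with $|G_i|$. Chebyshev's association inequality gives $M_{ii}=\mathrm E(|G_i|Q)\ge(2/\pi)^{1/2}\mathrm E(Q)$. This bounds each coordinate of $\tau_k(W)$.

(II) The density of $Y$ is $f_0(y)(1-\theta^\top y+\eta k(y)+\zeta(y))$, where $\sup_ye^{-\|y\|}|\zeta(y)|=O(\eta^2)$. The first formula follows by integration. Equation (1) becomes $\theta=\eta\tau_k(W)+\tau_\zeta(W)$, and (I) gives the second. □

A *$\beta$-ridge* in the unit direction $v$ is a function $k(x)=\psi(v^\top x)$, where $\psi$ is smooth, odd and compactly supported, and $0\le s\psi(s)\le\beta$ for all $s$. Its *height* is $\int_0^\infty\psi$. Since $\int\mathrm ds/s$ diverges, every positive height is possible for every $\beta>0$.

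By *narrowing* a ridge we mean replacing $\psi(s)$ by $\lambda\psi(\lambda s)$ with $\lambda\to\infty$. This preserves $\beta$ and the height. For $u^\top v=\cos\alpha$ with $0<\alpha<\pi$,
$$H_k(u)=(\pi/2)^{1/2}\,\mathrm E\big(\psi(G_1)(2\Phi(G_1\cot\alpha)-1)\big),$$
where $\Phi$ is the standard normal distribution function, and $H_k(v)=(\pi/2)^{1/2}\mathrm E|\psi(G_1)|$. Hence $H_k(u)u^\top v\ge0$, and $|H_k|$ is at most the height. Under narrowing, $H_k(v)$ tends to the height, while $H_k\to0$ uniformly outside every neighbourhood of $\{v,-v\}$.

**Lemma 4.** *Let $k$ be a $\beta$-ridge in the direction $v$. Then $v_1(\tau_k(W))_1\ge0$. If $\max\{w_2,1-v_1^2\}\ge\delta>0$, then $\|\tau_k(W)\|\le C_\delta\beta$, where $C_\delta$ depends only on $\delta$ and $d$.*

*Proof.* We use the identity $1/|||x|||_W=(2/\pi)^{1/2}\int_0^\infty\exp(-t^2x^\top Wx/2)\,\mathrm dt$. Put
$$s_i=(1+t^2w_i)^{-1},\qquad\omega=\prod_is_i^{1/2},\qquad\sigma^2=\sum_is_iv_i^2.$$
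The product of $f_0$ and the exponential is $\omega$ times the density of independent $\mathrm N(0,s_i)$ coordinates. Regressing these coordinates on their linear combination with coefficients $v_i$, denoted by $S\sim\mathrm N(0,\sigma^2)$, we obtain
$$(\tau_k(W))_i=\frac{\int_0^\infty\omega\,s_iv_i\sigma^{-2}\,\mathrm E(S\psi(S))\,\mathrm dt}{\int_0^\infty\omega s_i\,\mathrm dt}. \tag{7}$$
Since $0\le\mathrm E(S\psi(S))\le\beta$, the first assertion follows.

We have $w_2s_2\le s_1\le s_2\le\dots\le s_d\le1$. Either alternative in the hypothesis therefore gives $\sigma^2\ge\delta s_2$. For $t\le w_2^{-1/2}$ we have $s_2\ge1/2$, so this range contributes at most $2\beta/\delta$ to (7) in absolute value.

On the remaining range put $x=tw_2^{1/2}\ge1$. Then $\omega\,\mathrm dt\le x^{-2}\mathrm dx$ and $s_2\ge1/(2x^2)$. From $2\sigma^2\ge\delta s_2+s_iv_i^2$ we get $s_i/\sigma^2\le2/(\delta s_2+v_i^2)$. So this range contributes to the numerator at most
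$$\beta\int_1^\infty\frac{2|v_i|\,\mathrm dx}{\delta/2+v_i^2x^2}\le\beta\pi(2/\delta)^{1/2}$$
in absolute value. The denominator equals $(\pi/2)^{1/2}M_{ii}$ and is bounded away from zero. □

*Main part of the proof of Theorem 6.* Since $d\ge3$, there are three unit vectors with sum zero and a unit vector $e$ orthogonal to all of them. A sum $k_0$ of three sufficiently narrow ridges has $H_{k_0}>0$ at these three vectors. By Lemma 3(I), $B:=\sup_W\|\tau_{k_0}(W)\|$ is finite. Put
$$\tau^*:=(B+2)e,\qquad g(u):=H_{k_0}(u)-u^\top\tau^*.$$
The continuous odd function $g$ is positive near the three vectors. Hence there are pairwise non-parallel unit vectors $u_1,\dots,u_J$, with $0$ in the interior of their convex hull, such that $c:=\min_jg(u_j)>0$.

For $0<\delta<1$, let $\mathcal W_j$ be the set of matrices with $w_2<\delta$ that have a leading unit eigenvector $a$ with $a^\top u_j>(1-\delta)^{1/2}$. For these matrices,
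$$a^\top\tau_{k_0}(W)=\frac{\mathrm E(k_0(G)\,a^\top G/|||G|||_W)}{\mathrm E((a^\top G)^2/|||G|||_W)}.$$
As $\delta\to0$, this tends to $H_{k_0}(u_j)$ uniformly on $\mathcal W_j$, by dominated convergence and the bound $|a^\top G|\le|||G|||_W$. Fix $\delta$ so that the sets $\mathcal W_j$ are disjoint and $a^\top(\tau_{k_0}(W)-\tau^*)\ge c/2$ on each of them.

Put $c_0=\min\{1,c/4\}$ and $\beta=c_0/(JC_\delta)$, and choose $L>\max|g|$. Let $k_j$ be a $\beta$-ridge in the direction $u_j$ with height $L-g(u_j)$, and put $k=k_0+k_1+\dots+k_J$. We claim that, however much $k_1,\dots,k_J$ are narrowed,
$$\|\tau_k(W)-\tau^*\|\ge c_0\quad\text{for all }W. \tag{8}$$
If $W$ lies in no $\mathcal W_j$, Lemma 4 gives $\|\tau_k(W)\|\le B+1$, and (8) follows. If $W\in\mathcal W_j$, its first assertion applies to $k_j$ and its second to the other $J-1$ ridges. Thus $a^\top(\tau_k(W)-\tau^*)\ge c/2-c_0\ge c_0$, which proves (8).

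Next put $D(\tau):=\max_{\|u\|=1}(H_k(u)-u^\top\tau)$. As $k_1,\dots,k_J$ are narrowed, the properties of ridges and the continuity of $g$ give $D(\tau^*)\le L+o(1)$. Evaluation at the points $u_j$ gives, uniformly in $\tau$,
$$D(\tau)\ge L-o(1)+\max_ju_j^\top(\tau^*-\tau)\ge L-o(1)+c_1\|\tau-\tau^*\|,$$
where $c_1>0$ depends only on the $u_j$. Fix the ridges so narrow that
$$\inf\{D(\tau);\ \|\tau-\tau^*\|\ge c_0/2\}>D(\tau^*). \tag{9}$$

Let $P$ have density $f_0(1+\eta k)$. For small $\eta$ this density is smooth and satisfies the stated bounds. Its depth function differs uniformly by $O(\eta)$ from $1-\Phi(\|\theta\|)$, so its Tukey medians are $O(\eta)$. They minimize $\max_uh_\theta(u)$. By Lemma 3(II) and (9), for small $\eta$ they all lie within $c_0\eta/2$ of $\eta\tau^*$. By Lemma 3(II) and (8), for small $\eta$ no $W$-median lies within $3c_0\eta/4$ of $\eta\tau^*$. □

## References

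BOLKER, E.D. (1969). A class of convex bodies. *Trans. Amer. Math. Soc.* **145**, 323–345.

CERAMI, G. (1978). Un criterio di esistenza per i punti critici su varietà illimitate. *Istit. Lombardo Accad. Sci. Lett. Rend. A* **112**, 332–336.

CHAKRABORTY, B., CHAUDHURI, P. & OJA, H. (1998). Operating transformation retransformation on spatial median and angle test. *Statist. Sinica* **8**, 767–784.

FELLER, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd edn. New York: Wiley.

HETTMANSPERGER, T.P. & RANDLES, R.H. (2002). A practical affine equivariant multivariate median. *Biometrika* **89**, 851–860.

HODGES, J.L. (1955). A bivariate sign test. *Ann. Math. Statist.* **26**, 523–527.

LAUGESEN, R.S. (2020). Well-posedness of Hersch–Szegő's center of mass by hyperbolic energy minimization. arXiv:2006.12531.

MARTINEZ-MAURE, Y. (2000). Indice d'un hérisson: étude et applications. *Publ. Mat.* **44**, 237–255.

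MORAN, S., SHLIMOVICH, A. & YEHUDAYOFF, A. (2025). Intuitive norms are Euclidean. arXiv:2501.02561.

MÖTTÖNEN, J., NORDHAUSEN, K. & OJA, H. (2010). Asymptotic theory of the spatial median. *IMS Collections* **7**, 182–193.

OJA, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1**, 327–332.

PALAIS, R.S. (1963). Morse theory on Hilbert manifolds. *Topology* **2**, 299–340.

RAO, C.R. (1988). Methodology based on the $L_1$-norm, in statistical inference. *Sankhyā Ser. A* **50**, 289–313.

RUBLÍK, F. & SOMORČÍK, J. (2011). Affine-equivariant spatial median and its use in the multivariate multi-sample location problem. *Aust. N. Z. J. Stat.* **53**, 197–215.

TUKEY, J.W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians (Vancouver, 1974)*, Vol. 2, 523–531.

WENDELL, R.E. & HURTER, A.P. (1973). Location theory, dominance, and convexity. *Oper. Res.* **21**, 314–320.
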